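# Is a Speculative Verifier Stable When Its Rows Depend on the Draft? Rigidity, a Factor-Two Threshold and the Cost in Forwards

Claude

*Autonomous unpublished manuscript*

## Abstract

A grammar-constrained verifier receives its target rows from a forward pass that has already read the drafted block. The numerical error in a row can therefore depend on the tokens that the row is used to judge. We determine what this dependence can do to the sampled law when the logit errors have range at most $\eta$. On $k$ legal tokens, the standard accept/residual rule can multiply a token's probability by nearly $k-1$, however small $\eta$ is. We prove that a lossless rule that always accepts a perfect draft avoids amplification only if it accepts every token exactly as often as the Gumbel-max coupling does. Among rules that reject at most $c\in[1,2]$ times as often as the standard rule, the best worst-case total variation (TV) error over $T$ tokens, with blocks of length $\gamma$, is
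$$\Theta\big(\min\{1,\ \eta\sqrt{\gamma T}+(2-c)\,\eta T\}\big).$$
Errors that do not look ahead cost only $O(\eta\sqrt T)$. Finally, for $\eta\le T^{-1/2}$ and a draft within one nat of the target, an arbitrary decoder needs order $\eta T$ forwards in the worst case, up to a logarithm. Constantly many suffice when errors of the same size do not look ahead.

## 1 Introduction

Speculative decoding scores a drafted block in one target forward and then verifies it token by token (Leviathan et al., 2023; Chen et al., 2023). If the rows are masked and reweighted by future validity (Park et al., 2024), an ideal verifier samples the grammar-conditional law $\mu^\star$. Anonymous (2026) tests implemented verifiers against enumerated laws and traces the detected discrepancies to the bf16 block forward. That study also finds that the row at a fixed prefix varies between visits, and it describes the discrepancies by replaying visit-averaged rows.

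This variation raises a question about the verifier itself. The proof of losslessness fixes a row and then averages over the draft, whereas the block forward runs after the draft is drawn. Causal attention makes the order irrelevant in exact arithmetic. In finite precision a row can depend on later tokens, through a shared quantization scale, expert batching, or the length of a block that stops at a trie leaf. We ask: *which lossless verifiers tolerate small errors that depend on the draft, and what does that tolerance cost?*

**What is new.** The numerical bound of Anonymous (2026) assumes a bound on the error of the kernel that the verifier realizes. We start from the error of the rows that it receives, and show that the verification rule decides how one becomes the other. The Gumbel-max acceptance probability and its factor two are known as limits on coupling *without communication* (Moulton & Jiang, 2018; Bavarian et al., 2020). Our rules see both laws and the drafted token. Stability nevertheless forces that acceptance probability, as an identity for every pair of laws and every token.

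**Contributions.**

1. *Which rules are stable.* Theorem 6 characterizes the stable rules and determines their acceptance. Theorem 7 finds, to within an additive one, the least amplification available at each rejection ratio $c\le2$.
2. *The terminal law.* Theorem 8 gives the minimax error up to absolute constants, jointly in $\eta,\gamma,T$ and $c$. The standard rule has error of order $\eta T$, and the Gumbel-max rule has the optimal order $\eta\sqrt{\gamma T}$.
3. *The cost for any decoder.* Theorem 9 bounds the necessary number of forwards from both sides. Its lower bound allows adaptive queries, joint block verification and approximate sampling.

## 2 Related Work

**Numerical losslessness.** Koziev et al. (2026) and Khan & Kumar (2026) study how rounding changes greedy speculative trajectories. Kaplan (2026) observes rejections even when the draft is the target model. Ding et al. (2026) find logits processors that read unverified drafts and change the output law. Their exactness lemma assumes the correct row at every reached position. We give worst-case bounds when that assumption holds only approximately.

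**Couplings by shared noise.** Moulton & Jiang (2018), Angel & Spinka (2019) and Daliri et al. (2025) analyze the Gumbel-max coupling, and the last use it for drafter-invariant decoding. Moulton & Jiang prove it Pareto optimal among communication-free schemes, and they exhibit other schemes that beat it on some pairs. Bavarian et al. (2020) prove the worst-case limit for that class. Oberst & Sontag (2019) resample Gumbel noise given an observed outcome, and their counterfactual stability is a special case of the monotonicity used below. The coupling is not ours; its necessity for numerical stability is our result.

**Borrowed tools.** The auxiliary law in the proof of Theorem 6 appears in Moulton & Jiang (2018). The flow count in Theorem 7 is in the spirit of two-hop load balancing (Valiant & Brebner, 1981). Proposition 3 is the bounded-range composition argument of differential privacy (Cesar & Rogers, 2021). The upper bound in Theorem 9 uses the classical squeeze method (Devroye, 1986).

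## 3 What the Verifier Receives, and What It Samples

**Setup.** Fix a finite token trie of depth at most $T$. At a nonterminal prefix $u$, let $\pi_u=\mu^\star(\cdot\mid u)$ be the corrected target and $q_u$ the draft. Both are positive on the legal tokens. For positive laws on a finite set, put
$$\rho(p,p')=\max_y\log\frac{p'(y)}{p(y)}-\min_y\log\frac{p'(y)}{p(y)},\qquad B_\eta(p)=\{p':\rho(p,p')\le\eta\}.$$
Masking cannot increase $\rho$, and reweighting by a fixed future-validity table $\Phi$ preserves it. A logit error of range $\eta$ therefore gives a corrected row in $B_\eta(\pi_u)$. For $p'\in B_\eta(p)$,
$$e^{-\eta}\le p'/p\le e^\eta,\qquad D_{\rm KL}(p'\|p)\le\eta^2/8,\qquad \mathrm{TV}(p',p)\le\eta/4. \tag{1}$$
The second bound is Hoeffding's lemma applied to $\log(p/p')$ under $p'$. The third follows by Pinsker's inequality.

**Definition 1 (Rules).** A *rule* assigns to each draft law $q$ and row $p$ a stochastic matrix $V_p$ with $\sum_xq(x)V_p(x,y)=p(y)$; we suppress its dependence on $q$. Given the drafted token $x$, it commits $y\sim V_p(x,\cdot)$, and it *rejects* if $y\ne x$. The rule is *$c$-competitive* if its rejection probability is at most $c\,\mathrm{TV}(p,q)$ for all $p,q$.

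Every rule rejects with probability at least $\mathrm{TV}(p,q)$. Every competitive rule accepts a perfect draft, meaning that $V_q=I$. We use three rules.

- The *standard rule* $V^{\rm std}$ accepts with probability $\min\{1,p(x)/q(x)\}$ and otherwise draws from the normalized residual $(p-q)^+$. It is 1-competitive.
- The *race rule* $V^{\rm race}$ is the Gumbel-max coupling. With independent unit exponentials $E_z$, it is the law of $Y=\arg\min_z E_z/p(z)$ given $X=\arg\min_zE_z/q(z)$. The clocks can be drawn conditionally on $X$, so the drafter need not change.
- The *mixture* is $V^\lambda=\lambda V^{\rm std}+(1-\lambda)V^{\rm race}$.

By Theorem 3 and equation 7 of Daliri et al. (2025), the race satisfies
$$\Pr[X=Y=x]=J_x(p,q):=\Big(\sum_z\max\Big\{\frac{p(z)}{p(x)},\frac{q(z)}{q(x)}\Big\}\Big)^{-1},\qquad \sum_xJ_x(p,q)\ge\frac{1-\mathrm{TV}(p,q)}{1+\mathrm{TV}(p,q)}. \tag{2}$$
Hence $V^\lambda$ is $(2-\lambda)$-competitive.

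A *round* drafts $\gamma$ tokens, or fewer if it reaches a leaf, and obtains their rows in one forward. It applies the rule from left to right until the first rejection. If there is none and no leaf has been reached, it draws a bonus token from the last row. We write $\nu$ for the resulting terminal law.

**Definition 2 (Numerical paths).** An *$\eta$-path* returns a row in $B_\eta(\pi_u)$ at each scored prefix $u$. The row may depend on the current block and on the history of earlier blocks and outputs. The path is *causal* if the row depends only on that history and on $u$.

Randomized paths are handled by conditioning on their private randomness. All our lower bounds can be realized with $\Phi\equiv1$, so they also apply to unconstrained decoding.

### 3.1 Causal errors accumulate as a square root

**Proposition 3 (Causal paths).** *For every rule and every causal $\eta$-path, $\mathrm{TV}(\nu,\mu^\star)\le\eta\sqrt T/4$.*

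*Proof.* Condition on the history and on the current round reaching $u$. The row at $u$ is then fixed, and a token drafted there has law $q_u$. The committed token therefore has the law of that row. Convexity, the chain rule and (1) give $D_{\rm KL}(\nu\|\mu^\star)\le T\eta^2/8$. Apply Pinsker's inequality. □

### 3.2 Averaged rows do not determine the law

**Example 4 (An error that replay misses).** Let $2a+b=1$ and $\delta=a(1-e^{-\eta})$. Take
$$q=(a,a,b),\qquad p=(a-\delta/2,\ a-\delta/2,\ b+\delta).$$
When token $x$ is drafted, the path returns $p^x\in B_\eta(p)$, where
$$p^1=(a,\ a-\delta,\ b+\delta),\qquad p^2=(a-\delta,\ a,\ b+\delta),\qquad p^3=p.$$
Every row gives token 3 its correct probability, and the visit-averaged row is exactly $p$. Yet the standard rule accepts every draft, so it samples $q$.

Repeat this at every prefix of $\{1,2,3\}^T$, with exact bonus rows, and let $b\to0$. Token 3 disappears from the verified positions, of which there are at least $T/2$. In the limit,
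$$\mathrm{TV}(\nu,\mu^\star)\ge1-(1-\delta)^{T/2}.$$
For $\eta=0.01$ and $T=400$ this exceeds $0.63$. The causal bound is $0.05$, and a replay of the averaged rows predicts zero.

## 4 Which Rules Are Stable

Fix one prefix and a draft law $q$. If the row is $p^x\in B_\eta(p)$ when $x$ is drafted, the committed token has law
$$K(y)=\sum_xq(x)V_{p^x}(x,y).$$

### 4.1 Stability determines acceptance

**Definition 5 (Stability).** A rule is *stable* if $K(y)\le\max_{p'\in B_\eta(p)}p'(y)$ for all $p,\eta,y$ and all such families $(p^x)$.

A stable rule never produces a token more often than some row within the error tolerance would.

**Theorem 6 (Rigidity).** *(a) A rule is stable if and only if it is monotone: whenever $y$ maximizes $p'/p$, we have $V_{p'}(x,y)\ge V_p(x,y)$ for every $x$.*

*(b) The race rule is stable.*

*(c) Every stable rule with $V_q=I$ satisfies $q(x)V_p(x,x)=J_x(p,q)$ for every $p$ and $x$.*

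The proof is in Section A.1. Part (c) leaves no trade-off among these rules: none can gain acceptance on one target by giving it up on another.

### 4.2 Below the factor two

Define the *amplification* of a rule on $k$ tokens by
$$\Lambda_k(V)=\lim_{\eta\downarrow0}\ \sup\ K(y)/p(y),$$
where the supremum is over $q,p,y$ and rows $p^x\in B_\eta(p)$. A stable rule has $\Lambda_k=1$.

**Theorem 7 (Amplification against rejection).** *Let $k\ge3$ and $1\le c\le2$. Every $c$-competitive rule has*
$$\Lambda_k\ge(2-c)(k-1).$$
*The $c$-competitive rule $V^{2-c}$ has $\Lambda_k\le(2-c)(k-1)+c-1$. In particular, $\Lambda_k(V^{\rm std})=k-1$.*

The proof is in Section A.2. Any fixed improvement on the factor two makes the amplification linear in the number of legal tokens.

## 5 The Terminal Law and Its Cost

### 5.1 The minimax error of a block verifier

Let $\mathcal E(V)$ be the supremum of $\mathrm{TV}(\nu,\mu^\star)$ over tries of depth at most $T$, targets, drafts and $\eta$-paths.

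**Theorem 8 (Terminal error).** *Let $0<\eta\le1$, $1\le\gamma\le T$ and $1\le c\le2$. Then*
$$\mathcal E(V^{2-c})\le\sqrt2\,\eta\sqrt{\gamma T}+23\,(2-c)\,\eta T.$$
*There is an absolute constant $c_0>0$ such that every $c$-competitive rule satisfies*
$$\mathcal E(V)\ge c_0\min\{1,\ \eta\sqrt{\gamma T}+(2-c)\,\eta T\}.$$

The proofs are in Sections A.3 and A.4. The two terms have different causes. The linear term arises when errors at many possible drafts all send mass to one rare token. The factor $\sqrt\gamma$ arises when errors at many positions all act against one later drafted token. The race rule removes the first effect, and no rule that accepts a perfect draft removes the second.

### 5.2 Arbitrary decoders

A decoder could verify jointly (Sun et al., 2025), rescore a prefix with different suffixes, or recompute selected rows. To cover these options, let a *forward* on a prefix $x$ return rows at all nonterminal prefixes of $x$, including $x$ itself. A decoder knows the trie, the draft and $\eta$. It makes a bounded number of adaptive, randomized forwards and then outputs a leaf.

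Call an $\eta$-path *anchored* if its response is a function of $x$ alone and its row at $x$ itself is exact. This models a reference law defined by single-prefix forwards, so any one reference row costs one forward. Below, $q$ also denotes the draft's terminal law.

**Theorem 9 (Forward complexity).** *Let $0<\eta\le T^{-1/2}$ and $0<\varepsilon\le1$, and consider instances with $D_{\rm KL}(\mu^\star\|q)\le1$. The following hold with $C_\varepsilon$ depending only on $\varepsilon$ and with an absolute constant $N_0$.*

*(a) If an $\eta$-path returns the same row at each prefix in every forward, then $C_\varepsilon$ forwards suffice for TV error $\varepsilon+\eta\sqrt T/4$.*

*(b) On anchored $\eta$-paths, $C_\varepsilon(1+\eta T)$ forwards suffice for TV error $\varepsilon$.*

*(c) If $N=\eta T\ge N_0$, every decoder making at most $N/(2000\log N)$ forwards has TV error at least $1/4$ for some binary instance and some anchored $\eta$-path.*

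The proofs are in Sections A.5 and A.6. At $\eta=T^{-0.51}$, errors that do not look ahead are asymptotically harmless, and constantly many forwards suffice. Errors of the same size that depend on later tokens force $\Omega(T^{0.49}/\log T)$ forwards.

## 6 Discussion and Scope

These are worst-case results for paths limited only by the size of their logit errors. We report no measurements and do not claim that the kernels tested by Anonymous (2026) behave adversarially. Dependence on cache state and block offset alone is causal and falls under Proposition 3. An implementation can look for the other kind by holding those fixed and changing only the drafted suffix.

The standard rule is fragile only where the draft is good. If $\delta=\mathrm{TV}(p,q)>\eta/4$, Section A.2 gives
$$K(y)\le e^\eta p(y)\,\frac{\delta+\eta}{\delta-\eta/4}. \tag{3}$$
Large amplification therefore requires the draft's error to be comparable to the numerical error, or smaller. In that regime the race rule restores stability while at most doubling the rejection probability at a given row. The logarithmic gap in Theorem 9 remains open.

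## A Proofs

Write $p^{+y}$ and $p^{-y}$ for the laws proportional to $pe^{\eta\mathbf 1_y}$ and $pe^{-\eta\mathbf 1_y}$. Every $p'\in B_\eta(p)$ is proportional to $pe^\xi$ for some $0\le\xi\le\eta$. Consequently
$$y\ \text{ maximizes both }\ p^{+y}/p'\ \text{ and }\ p'/p^{-y}. \tag{4}$$
In particular, $p^{+y}$ maximizes the probability of $y$ over $B_\eta(p)$.

### A.1 Proof of Theorem 6

**Step 1: monotone rules are stable.** By (4) and losslessness,
$$K(y)\le\sum_xq(x)V_{p^{+y}}(x,y)=p^{+y}(y).$$

**Step 2: stable rules are monotone.** Let $a,b$ be laws such that $y$ maximizes $b/a$, and put $\eta=\rho(a,b)$. Then $a\propto be^\xi$ with $0\le\xi\le\eta$ and $\xi(y)=0$. Set $p=b^{-y}$. We have $b=p^{+y}$ and $a\propto pe^{\xi+\eta\mathbf 1_y}$, so both laws lie in $B_\eta(p)$.

Fix $x$. Return $a$ when $x$ is drafted and $b$ otherwise. Then
$$K(y)=b(y)+q(x)\big(V_a(x,y)-V_b(x,y)\big).$$
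Stability gives $K(y)\le b(y)$, so $V_a(x,y)\le V_b(x,y)$. This proves (a).

**Step 3: the race.** Fix the clocks. If $y$ wins under $p$ and maximizes $p'/p$, it also wins under $p'$. Conditioning on $X=x$ gives monotonicity and proves (b).

**Step 4: acceptance.** Fix $p$ and $x$, and define
$$r=p/q,\qquad L=\{z:r(z)\le r(x)\},\qquad w(z)\propto q(z)\max\{r(z),r(x)\}.$$
Every $z\in L$ maximizes $q/w$. By monotonicity, $V_w(z',z)\le V_q(z',z)=0$ for $z'\ne z$. This has two consequences. First, $x$ receives no mass from other tokens, so losslessness gives $q(x)V_w(x,x)=w(x)$. Second, $V_w(x,\cdot)$ is supported on $\{x\}\cup L^c$.

Every $y\in\{x\}\cup L^c$ maximizes $p/w$, so $V_p(x,y)\ge V_w(x,y)$ for these $y$. The right-hand sides sum to one, which forces $V_p(x,\cdot)=V_w(x,\cdot)$. Hence
$$q(x)V_p(x,x)=w(x)=\frac{p(x)}{\sum_z\max\{p(z),r(x)q(z)\}}=J_x(p,q).\qquad\square$$

### A.2 Proof of Theorem 7 and equation 3

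**Step 1: the instance.** Use tokens $0,1,\dots,n$ with $n=k-1$. For small $b>0$, put $a=(1-b)/n$ and $\delta=a(1-e^{-\eta})$. For $i\ge1$, let
$$q(0)=b,\quad q(i)=a,\qquad p(0)=b+\delta,\quad p(i)=a-\delta/n.$$
Return $p^0=p$ and $p^i=q+\delta(\mathbf 1_0-\mathbf 1_i)$. Then $\rho(p,p^i)=\log\frac a{a-\delta}=\eta$ and $\mathrm{TV}(p^i,q)=\delta$.

**Step 2: forced flow.** Consider the coupling $(X,Y)$ that the rule produces for the fixed row $p^i$. By its marginals, each of the events $\{X=i,Y\ne i\}$ and $\{X\ne0,Y=0\}$ has probability at least $\delta$. Both imply rejection, so their union has probability at most $c\delta$. Their intersection is $\{X=i,Y=0\}$, and therefore $q(i)V_{p^i}(i,0)\ge(2-c)\delta$. Summing over $i$ gives
$$K(0)\ge(2-c)n\delta=(2-c)(1-b)(1-e^{-\eta}). \tag{5}$$
Divide by $p(0)=b+\delta$ and let $b\to0$. This proves the lower bound at every $\eta>0$.

**Step 3: upper bounds.** For the standard rule,
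$$K(y)=\min\{p^y(y),q(y)\}+\sum_{x\ne y}s_x\,(p^x(y)-q(y))^+,\qquad s_x=\frac{(q(x)-p^x(x))^+}{\mathrm{TV}(p^x,q)}\le1,$$
with $0/0=0$. Put $P=e^\eta p(y)$. Since $p^x(y)\le P$ and $\min\{P,q(y)\}+(P-q(y))^+=P$,
$$K(y)\le P\max\Big\{1,\sum_{x\ne y}s_x\Big\}\le(k-1)P.$$
The race has $K(y)\le P$ by stability. Mixing the two bounds completes the proof of the theorem.

For (3), now let $\delta=\mathrm{TV}(p,q)$. By (1), the numerators of the $s_x$ sum to at most $\delta+\eta$, and each denominator is at least $\delta-\eta/4$. □

### A.3 Proof of the upper bound in Theorem 8

Put $\lambda=2-c$. We may assume $\gamma\eta\le1$, since otherwise the claimed bound exceeds one.

**Step 1: randomness indexed by prefixes.** Give each nonterminal prefix $u$ an independent variable $\omega_u$. It consists of exponential clocks, a coin $C_u$ of mean $\lambda$, and uniforms $U_u,U'_u$ for the standard rule's acceptance test and residual draw. The draft token $d_u$ is the winner of the clocks under $q_u$.

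Let $F_u(p)$ be the token committed at $u$ when the row is $p$. It comes from the race if $C_u=0$ and from the standard rule if $C_u=1$. A bonus token can also be generated as $F_u$ of its row, because that row is chosen without seeing $\omega_u$.

A round ends at a leaf, by leaving the drafted block, or with a bonus token. Thus, when a round starts at $v$, no variable at or below $v$ has been used. Given the history, these variables are independent and have their original laws.

Define a *hybrid* decoder that uses $\pi_u$ when $C_u=1$ and the path's row when $C_u=0$. Let $\nu'$ be its terminal law.

**Step 2: events that do not depend on the path.** Define
$$O_u^\pm(y)=\{C_u=0,\ F_u(\pi_u^{\pm y})=y\}\cup\{C_u=1,\ F_u(\pi_u)=y\},\qquad G_u^\pm(y)=O_u^\pm(y)\cap\{d_u=y\}.$$
These events depend only on $\omega_u$. Suppose the hybrid visits $u$. By (4), it commits $y$ if $O_u^-(y)$ occurs, and only if $O_u^+(y)$ occurs. By (1) and (2),
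$$e^{-\eta}\pi_u(y)\le\Pr[O_u^\pm(y)]\le e^\eta\pi_u(y),\qquad \Pr[G_u^+(y)]\le e^{2\eta}\Pr[G_u^-(y)].$$

**Step 3: one window.** Fix a nonterminal prefix $u$. Let $h$ be a history after which a round starts at a prefix $v$ of $u$, with $|u|-|v|\le\gamma$. Let $R$ be the event that this round drafts and accepts all tokens from $v$ to $u$. As $h$ varies, the events "$h$ and $R$" partition the event that the output begins with $u$.

Let $g^\pm$ be the product of the probabilities of the events $G^\pm$ along the edges from $v$ to $u$. Then
$$g^-\le\Pr[R\mid h]\le g^+\le e^{2\gamma\eta}g^-. \tag{6}$$
Let $z$ be a continuation of $u$ by $\gamma$ tokens, or by fewer if it ends at a leaf. Step 2 applies along $z$ wherever the later round boundaries fall. By independence,
$$g^-e^{-\gamma\eta}\mu^\star(z\mid u)\le\Pr[R,\text{ the next tokens are }z\mid h]\le g^+e^{\gamma\eta}\mu^\star(z\mid u).$$
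Given $h$ and $R$, the law of the continuation is therefore within $\rho$-distance $4\gamma\eta$ of the correct law. By (1), its KL divergence from that law is at most $2\gamma^2\eta^2$. By convexity, the same bound holds given only $u$.

The chain rule over $\lceil T/\gamma\rceil\le2T/\gamma$ windows gives $D_{\rm KL}(\nu'\|\mu^\star)\le4\gamma T\eta^2$. Hence $\mathrm{TV}(\nu',\mu^\star)\le\sqrt2\,\eta\sqrt{\gamma T}$.

**Step 4: restoring the standard steps.** Run the hybrid and the real decoder with the same clocks, coins and acceptance uniforms. When both reject at a standard step, couple their residual draws maximally. The runs can first separate only at a prefix with $C_u=1$, in one of two ways.

- The acceptance decisions differ. This requires the event
$$I_u=\{e^{-\eta}\pi_u(d_u)\le U_uq_u(d_u)\le e^\eta\pi_u(d_u)\},$$
which has probability at most $2\sinh\eta$.
- Both reject and draw different tokens. The exact row rejects with probability $\delta_u=\mathrm{TV}(\pi_u,q_u)$. The unnormalized residuals differ by at most $\eta/2$ in $\ell_1$. The inequality $\mathrm{TV}(a/\|a\|_1,b/\|b\|_1)\le\|a-b\|_1/\|a\|_1$ bounds the TV between the residual laws by $\eta/(2\delta_u)$.

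The probability of first separating at $u$ is thus at most $\mathbb E[\mathbf 1\{\text{the hybrid visits }u\}\,\beta_u]$, where
$$\beta_u=C_u\Big(\mathbf 1_{I_u}+\frac{\eta}{2\delta_u}\mathbf 1\{U_uq_u(d_u)>\pi_u(d_u)\}\Big).$$
The second term is omitted if $\delta_u=0$. The variable $\beta_u$ depends only on $\omega_u$, and $\mathbb E\beta_u\le\lambda(2\sinh\eta+\eta/2)\le3\lambda\eta$.

The event $R$ may be correlated with $\omega_u$. It is, however, contained in the intersection of the events $G^+$, which is independent of $\omega_u$. By (6),
$$\mathbb E[\mathbf 1_R\beta_u\mid h]\le3\lambda\eta\,g^+\le3e^2\lambda\eta\Pr[R\mid h].$$
Sum over $h$ and $u$. A run visits at most $T$ nonterminal prefixes, so $\mathrm{TV}(\nu,\nu')\le3e^2\lambda\eta T\le23\lambda\eta T$. □

### A.4 Proof of the lower bound in Theorem 8

It suffices to prove a bound for each term separately. The symbol $\gtrsim$ hides an absolute constant.

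**Step 1: the linear term.** Place the instance of Section A.2 at every prefix of $\{0,\dots,n\}^T$, with exact bonus rows. At least $T/2$ positions are verified. Given the past, each of them commits token 0 with at least the probability in (5).

Let $b\to0$ and $n\to\infty$. Under $\mu^\star$, the probability that token 0 ever appears tends to zero. Hence
$$\mathcal E(V)\ge1-\big(1-(2-c)(1-e^{-\eta})\big)^{T/2}\gtrsim\min\{1,(2-c)\eta T\}.$$

**Step 2: biased bits.** Suppose each of $n$ bits has conditional probability at least $\frac12+s$ of being 0. The number of zeros then dominates $\mathrm{Bin}(n,\frac12+s)$. The standard comparison of binomial tails shows that these bits have TV distance $\gtrsim\min\{1,s\sqrt n\}$ from fair bits.

Use the trie $\{0,1\}^T$ with uniform target and draft. Call $(e^\eta,1)/(1+e^\eta)$ the *tilted row*. Its TV distance from uniform is $\beta=\frac12\tanh(\eta/2)\ge\eta/5$. The rule rejects with probability at least $\beta$ on the tilted row and never rejects on the exact row.

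If $\gamma\le3$, always returning the tilted row gives the required bound. Assume from now on that $\gamma\ge4$.

**Step 3: the path.** Divide the positions into windows of length $m=\lfloor\gamma/2\rfloor$. Call the last position of each complete window its *marker*. At a non-marker position, return the tilted row if the current block drafts that window's marker as 1. Return exact rows in all other cases.

Call a window *covered* if the round that produces its first token also drafts its marker. Condition on the outputs and round boundaries before the window. Tokens drafted inside the window are still independent fair bits, because no earlier row depends on them.

**Step 4: the bias of a marker.** If a round that has reached the window drafts its marker as 0, all its rows in the window are exact, and that 0 is committed. If a round does not draft the marker, the marker is either a fair bonus token or is drafted afresh in the next round. So the marker is 0 with conditional probability at least $\frac12$, both at the start of the window and after a rejection inside it.

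In a covered window, the marker is drafted as 1 with probability $\frac12$. In that case a rejection precedes it with probability at least $1-(1-\beta)^{m-1}$. The marker is therefore 0 with probability at least $\frac12+s$, where
$$s=\tfrac14\big(1-(1-\beta)^{m-1}\big)\gtrsim\min\{1,\eta\gamma\}.$$

**Step 5: accumulation.** If a window is not covered, a round ends inside it. Since $2m\le\gamma$, the next window is then covered.

Group the windows into $n=\lfloor T/(2m)\rfloor\ge T/(2\gamma)$ pairs, and select one marker from each pair by an independent fair coin. Under $\mu^\star$, the selected bits are independent and fair. Under $\nu$, each is 0 with conditional probability at least $\frac12+\frac s2$. Step 2 gives
$$\mathcal E(V)\gtrsim\min\{1,s\sqrt n\}\gtrsim\min\{1,\eta\sqrt{\gamma T}\}.\qquad\square$$

### A.5 Proof of Theorem 9(a) and (b)

Set $\log M=1+6/\varepsilon$. For laws $P,Q$ with ratio $r=P/Q$, nonnegativity of $r\log r-r+1$ gives
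$$P(r>M)\le\frac{D_{\rm KL}(P\|Q)}{\log M-1}=\frac\varepsilon6D_{\rm KL}(P\|Q). \tag{7}$$

**Step 1: fixed rows.** In case (a), the rows define a terminal law $\tilde\mu$. By (1) and the chain rule, it is within $\tau=\eta\sqrt T/4\le1/4$ of $\mu^\star$. Draw a leaf $x\sim q$, score it, and accept with probability $\min\{1,\tilde\mu(x)/(Mq(x))\}$.

The accepted law dominates $\min\{\tilde\mu,\mu^\star,Mq\}$, which has mass at least $1-\tau-\varepsilon/6$ by (7). Its error is therefore at most $\tau+\varepsilon/6$, and an attempt succeeds with probability at least $1/(2M)$. Stopping after $\lceil4M/\varepsilon\rceil$ attempts adds at most $\varepsilon/2$. This proves (a).

**Step 2: one stage on an anchored path.** Put $\ell=\lfloor1/\eta\rfloor$. From the committed prefix $v$, draft a continuation $x$ of $\ell$ tokens, stopping early at a leaf, and score it.

Let $r=\mu^\star(x\mid v)/q(x\mid v)$, and let $\tilde r$ be the same ratio computed from the returned rows. Then $\tilde r\le er$. Let $t_j$ be the exact probability of token $j$ divided by its returned probability, with $t_j=1$ beyond a leaf. Commit $x$ with probability
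$$\min\Big\{1,\frac{\tilde r}{eM}\Big\}\prod_{j=1}^\ell e^{-\eta}t_j=\frac{e^{-\eta\ell}}{eM}\,r\,\min\Big\{1,\frac{eM}{\tilde r}\Big\},$$
and otherwise try again.

Each factor $e^{-\eta}t_j$ lies in $[e^{-2\eta},1]$. Test it with its own uniform, and buy the exact row only if that uniform exceeds $e^{-2\eta}$. An attempt then costs at most $1+2\eta\ell\le3$ forwards in expectation.

Let $\beta_v=\mu^\star(r>M\mid v)$. The last minimum in the display equals one whenever $r\le M$. The committed continuation is therefore within $\beta_v$ of its correct law, and an attempt succeeds with probability at least $(1-\beta_v)/(e^2M)$.

**Step 3: all stages.** There are at most $1+2\eta T$ stages. By (7) and the chain rule, the expected sum of $\beta_v$ along an exact sample is at most $\varepsilon/6$. Couple the decoder to an exact sample stage by stage. Except with probability $\varepsilon/6+\varepsilon/3$, the two agree and every stage has $\beta_v\le1/2$.

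Stages with $\beta_v\le1/2$ cost at most $6e^2M(1+2\eta T)$ forwards in total, in expectation. Stop at $2/\varepsilon$ times this budget, and output an arbitrary leaf if unfinished. By Markov's inequality this adds at most $\varepsilon/2$. □

### A.6 Proof of Theorem 9(c)

Limits below are as $N\to\infty$. Note that $T\ge N^2$.

**Step 1: a random target.** Use the trie $\{-1,1\}^T$ with the uniform draft. Let the $\theta_u$ be independent $\mathcal N(0,1/T)$ variables, and put
$$\pi_u(s)=\frac{e^{s\theta_u}}{2\cosh\theta_u},\qquad S(x)=\sum_{t=1}^Tx_t\,\theta_{x_{<t}}.$$
Draw $\theta$ and then $X\sim\mu^\star$. The summands of $S(X)$ are i.i.d., with mean $\mathbb E[\theta_u\tanh\theta_u]=(1+o(1))/T$, second moment $1/T$ and third absolute moment $O(T^{-3/2})$. Hence $S(X)$ converges in law to $\mathcal N(1,1)$, and
$$\Pr[S(X)>1/2]\ge0.69-o(1). \tag{8}$$

By (1), $D_{\rm KL}(\mu^\star\|q)\le\mathbb E[\frac12\sum_t\theta_{X_{<t}}^2\mid\theta]$. The right-hand side has mean $1/2$ and variance at most $1/(2T)$. The KL condition therefore fails with probability at most $2/T$.

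**Step 2: a path that hides sums.** Put
$$m=\Big\lceil\frac{32T\log N}{N^2}\Big\rceil,\qquad a=\sqrt{\frac{8m\log N}T},\qquad\text{so that}\qquad \frac am\le\frac\eta2,\qquad a\le\frac{17\log N}N.$$
A *cell* consists of a nonterminal prefix of depth $im$ and its nonterminal descendants of depth less than $(i+1)m$. A forward on $x$ *crosses* a cell if it visits the cell and $|x|\ge(i+1)m$. Its *route* through the cell is the corresponding string of $m$ tokens.

On a crossed cell, let $\bar z$ be the mean of the $m$ signed values $z_t=x_t\theta_{x_{<t}}$. If $|\bar z|\le\eta/2$, the path returns the rows with parameters $\theta_{x_{<t}}-x_t\bar z$. All other rows are exact.

Changing a parameter by at most $\eta/2$ moves the row by at most $\eta$ in $\rho$. The row at $x$ itself lies in a cell that is not crossed. This is therefore an anchored $\eta$-path.

**Step 3: an auxiliary experiment.** Consider a decoder with $n\le N/(2000\log N)$ forwards, and treat its output $\hat X$ as forward $n+1$. Call a visited cell *sealed* if every visit so far has crossed it on the same route, and *open* otherwise.

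In a sealed cell, reveal only the centered values $z_t-\bar z$, and answer the decoder with the centered rows. In an open cell, reveal the exact parameters at all visited prefixes, and answer as the real path would. The auxiliary and real runs agree unless some sealed route has $|\bar z|>\eta/2$.

The mean of i.i.d. Gaussians is independent of their centered values. Each query, and hence each opening, is chosen from the revealed information and the decoder's own randomness. By induction over the forwards, given all of this information, the sums along sealed routes are independent $\mathcal N(0,m/T)$ variables.

The contribution of sealed cells to $S(\hat X)$ is thus conditionally a centered Gaussian of variance at most one. It exceeds $0.4$ with probability at most $0.35$.

**Step 4: all runs are small.** A *run* is a nonempty chain consisting of the prefixes in one cell that a given forward visits for the first time. Sign its parameters by that forward's tokens, using $+1$ at a prefix where the forward ends. Given the past, these signed values are independent $\mathcal N(0,1/T)$ variables.

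By the Gaussian maximal inequality, some partial sum of a given run exceeds $a$ in absolute value with probability at most $2e^{-a^2T/(2m)}=2N^{-4}$. There are at most $(n+1)\lceil T/m\rceil\le N^3$ runs. Except with probability $2/N$, all their partial sums are therefore at most $a$ in absolute value. On this event every sealed route has $|\bar z|\le a/m\le\eta/2$, so the two experiments agree.

**Step 5: few runs lie in open cells.** A forward opens at most two cells. One is its last cell, if it does not cross it. The other is a sealed cell that it crosses on a new route, after which all its cells are previously unvisited. A forward also creates at most one run in a previously visited cell. Counting the first run of each open cell and all later runs, the open cells contain at most $3(n+1)$ runs.

The prefixes of $\hat X$ meet each run in an initial segment. The signs agree on that segment, except possibly at its last prefix. On the event of Step 4, each run therefore contributes at most $3a$ to $S(\hat X)$. For large $N$, the open cells contribute at most
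$$9(n+1)a\le\frac{153(n+1)\log N}{N}\le0.1.$$

**Step 6: conclusion.** In the real experiment, $\Pr[S(\hat X)>1/2]\le0.35+2/N$. Comparing with (8), the decoder's TV error averaged over $\theta$ is at least $0.34-o(1)$. Targets that violate the KL condition contribute at most $2/T$ to this average. For $N\ge N_0$, some remaining target has error at least $1/4$. □
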